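# Exact minimax estimation of Gaussian suprema and convex energies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F_h(A)=\mathbb E h(X)$, where $X$ is a centered real or proper complex Gaussian vector with covariance $A$, and let $W=\sum_{s=1}^N X_sX_s^*$ be formed from $N$ independent observations. Suppose that $F_h$ is monotone in $A$, as it is when $h$ is convex, plurisubharmonic, or the indicator of a symmetric convex set. We prove that $F_h(W)$ is dominated in convex order by $F_h(GA)$, where $G$ is a scalar Gamma variable, equal to $\chi_N^2$ in the real case. In every dimension, the Gaussian multiplier bootstrap is therefore at least as accurate as a plug-in estimate that knows the covariance up to scale and estimates the scale with $N$ degrees of freedom. For homogeneous $h$ this determines the exact finite-sample minimax risk under every convex relative loss. For the expected supremum of an arbitrary Gaussian process, the minimax relative squared risk is $1-(\mathbb E\chi_N)^2/N$. Conversely, for homogeneous $h$ of degree at least one, the scalar risk formula holds only if $h$ is convex, or plurisubharmonic in the complex case. The proof treats $F_h$ as a solution of the wave equation on $2\times2$ covariance blocks.

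## 1 Introduction and main results

Expected norms and suprema of Gaussian vectors calibrate confidence bands and simultaneous tests. When the covariance is unknown, the usual estimate substitutes the sample covariance, even though that matrix may have much smaller rank than the true one. Schubr [1] showed that for $h=|f|^2$, with $f$ a homogeneous holomorphic polynomial, the dimension costs nothing: the exact minimax relative squared risk is that of a scalar scale problem. His proof uses complex Wishart moments, so it does not reach real data or nonpolynomial targets. We show that the underlying cause is monotonicity in the covariance, and we characterize the homogeneous functions for which the scalar answer is correct.

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and put $\beta=\dim_{\mathbb R}\mathbb K$. Let $g$ be a standard Gaussian vector in $\mathbb K^d$, with $\mathbb Egg^*=I$, proper in the complex case. For a Borel function $h:\mathbb K^d\to\mathbb R$ of polynomial growth, define

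$$F_h(A)=\mathbb E\,h(A^{1/2}g),\qquad A=A^*\succeq0. \tag{1}$$

We call $F_h$ *monotone* if it is nondecreasing, or nonincreasing, in the positive semidefinite order. Increasing $A$ adds an independent centered Gaussian vector. Hence $F_h$ is monotone in each of the following cases.

- The function $h$ is convex, by Jensen's inequality.
- The field is $\mathbb C$ and $h$ is continuous and plurisubharmonic, by the sub-mean-value property on circles.
- The function $h$ is the indicator of a closed symmetric convex set, or a monotone function of a seminorm, by Anderson's inequality [2].

Let $X_1,\dots,X_N$ be independent copies of $A^{1/2}g$, and let $Z,Z_1,\dots,Z_N$ be independent standard Gaussian scalars in $\mathbb K$, independent of the data. Put

$$W=\sum_{s=1}^NX_sX_s^*,\qquad G=\sum_{s=1}^N|Z_s|^2,\qquad \nu=\frac{\beta N}2. \tag{2}$$

Then $G/N$ has the Gamma law with shape $\nu$ and mean one. The statistic $F_h(W/N)$ is the Gaussian multiplier bootstrap estimate of $F_h(A)$: it is the conditional expectation of $h(N^{-1/2}\sum_sZ_sX_s)$ given the data.

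For integrable real variables, $Y\preceq_{\rm cx}Y'$ means that $\mathbb E\Phi(Y)\le\mathbb E\Phi(Y')$ for every lower semicontinuous convex $\Phi:\mathbb R\to(-\infty,\infty]$. It suffices to check convex Lipschitz functions of class $C^2$. The order forces equal means and is preserved by mixtures and by $L^1$ limits.

**Theorem 1.1** (Scalar comparison)**.** *If $F_h$ is monotone, then for all $d,N\ge1$ and all $A\succeq0$,*

$$F_h(W)\preceq_{\rm cx}F_h(GA). \tag{3}$$

*The two sides have the same law if $A$ has rank one, or if $h$ depends on a single linear form.*

Rescaling $h$ gives the same statement for $W/N$ and $GA/N$. No homogeneity is assumed in Theorem 1.1.

We say that $h$ is *homogeneous of degree $p>0$* if it is continuous, nonnegative, not identically zero, and $h(cx)=|c|^ph(x)$ for all $c\in\mathbb K$. Let $\mathcal A_h=\{A\succeq0:F_h(A)>0\}$. A *convex loss* is a lower semicontinuous convex function $\ell:[0,\infty)\to[0,\infty]$ that tends to infinity at infinity. A decision $D\ge0$ is any measurable function of the sample and of independent randomization. Its risk is

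$$R_A(D)=\mathbb E_A\,\ell\big(D/F_h(A)\big).$$

**Theorem 1.2** (Exact minimax risk)**.** *Let $h$ be homogeneous of degree $p$, with $F_h$ monotone. For every convex loss and all $d,N\ge1$,*

$$\inf_D\sup_{A\in\mathcal A_h}R_A(D)=r_N(\ell):=\min_{c\ge0}\mathbb E\,\ell(cG^{p/2}). \tag{4}$$

*If $c_*$ is a minimizer, then $c_*F_h(W)$ is minimax. For $\ell(y)=(y-1)^2$ we have $c_*=\mathbb EG^{p/2}/\mathbb EG^p$, and the minimax risk is*

$$1-\frac{\Gamma(\nu+p/2)^2}{\Gamma(\nu)\,\Gamma(\nu+p)}. \tag{5}$$

*The value (4) is unchanged if $A$ is required to be positive definite. It is also unchanged if one has $N+1$ observations with an unknown mean, the target still being $F_h(A)$.*

Theorem 1.2 covers $\mathbb E\|X\|^p$ for every real or complex norm and every $p>0$. It also covers $\mathbb E|f(X)|^s$ for every homogeneous holomorphic polynomial $f$ and every $s>0$. The next result shows that its hypothesis cannot be weakened when $p\ge1$.

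**Theorem 1.3** (Characterization)**.** *Let $h$ be homogeneous of degree $p$, with $p\ge1$ if $\mathbb K=\mathbb R$. The minimax relative squared risk over $\mathcal A_h$ equals (5) for every $N$ if and only if $h$ is convex ($\mathbb K=\mathbb R$) or plurisubharmonic ($\mathbb K=\mathbb C$). Otherwise it is strictly larger than (5) for all sufficiently large $N$.*

The proof of Theorem 1.1 has two steps. On a $2\times2$ block of the covariance, $F_h$ solves the wave equation. Monotonicity makes every convex function of $F_h$ a subsolution, and a mean-value inequality then replaces the randomly rotated block by a random multiple of the identity. Repeating this replacement turns the whole matrix into a scalar one.

### 1.1 Relation to earlier work

The case $\mathbb K=\mathbb C$, $h=|f|^2$ of (5) is the main theorem of [1]. The use of a rank-one scale family for the lower bound comes from there. That paper leaves aside nonproper Gaussians, unknown means and positive definite parameter classes. Theorem 1.2 treats the last two for the centered target, and Theorem 1.3 decides when the scalar formula holds for the first.

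For norms, Arlot, Blanchard and Roquain [3] prove dimension-free deviation bounds for resampled expectations, in terms of a known bound on the coordinate variances. Their Gaussian concentration argument gives the order of the error but not the exact risk. The theory of Chernozhukov, Chetverikov and Kato [4] approximates distributions of maxima for non-Gaussian data, with errors that depend logarithmically on the dimension. Koltchinskii [5] obtains asymptotic efficiency for smooth covariance functionals under growth restrictions on the dimension. I know of no earlier exact finite-sample minimax result for expected Gaussian suprema.

Two cases of (3) with $N=1$ follow from known sharp inequalities. For powers of a real norm, it follows from the S-inequality of Latała and Oleszkiewicz [6]. For $h=|f|^2$, it follows from the Wehrl-type inequality of Lieb and Solovej [7, 8]. Neither is used to prove Theorems 1.1–1.3, and Section 4.3 recovers the second.

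Several ingredients are classical. Lemma 2.1 is a one-sided form of Ásgeirsson's mean-value theorem [9]; see Hörmander [10, Section 7.3] for a kernel formula of this type. The pairwise iteration is modeled on Kac's walk [11]. Lemma 3.1 is the Hunt–Stein averaging argument; see Kiefer [12]. The wave operator below is a second-order minor of the matrix derivative. Zhao [13] uses such minors for a different comparison, between Wishart laws with different cross blocks.

## 2 A uniform Wishart comparison

Write $\Box=\partial_t^2-\Delta_x$ on $\mathbb R\times\mathbb R^k$, and let $\omega$ be uniform on the unit sphere of $\mathbb R^k$.

**Lemma 2.1** (Mean-value inequality)**.** *Let $\Psi$ be $C^2$ near the double cone $\mathcal D=\{(t,x):|t-t_0|+|x|\le r\}$. If $\Box\Psi\ge0$ on $\mathcal D$, then*

$$\mathbb E\,\Psi(t_0,r\omega)\le\mathbb E\,\Psi(t_0+r\omega_1,0).$$

*Proof.* Take $t_0=0$. Let $(\eta_0,\eta,\eta_{k+1})$ be uniform on the unit sphere of $\mathbb R\times\mathbb R^k\times\mathbb R$. We prove the identity

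$$\mathbb E\Psi(r\omega_1,0)-\mathbb E\Psi(0,r\omega)=\frac{r^2}{2k}\int_0^1\mathbb E\,(\Box\Psi)\big(r\sqrt s\,\eta_0,\ r\sqrt{1-s}\,\eta\big)\,ds. \tag{6}$$

Every point on the right lies in $\mathcal D$, by the Cauchy–Schwarz inequality, so (6) implies the lemma.

The spherical Laplace transform is $\mathbb Ee^{\xi\cdot\omega}=\Omega_k(|\xi|^2)$, where

$$\Omega_k(z)=\sum_{j\ge0}\frac{\Gamma(k/2)}{j!\,\Gamma(k/2+j)}\Big(\frac z4\Big)^j,\qquad \Omega_k'=\frac1{2k}\,\Omega_{k+2}.$$

For $\Psi=e^{\tau t+\xi\cdot x}$, the left side of (6) is $\Omega_k(r^2\tau^2)-\Omega_k(r^2|\xi|^2)$. The right side is

$$\frac{r^2(\tau^2-|\xi|^2)}{2k}\int_0^1\Omega_{k+2}\big(r^2(s\tau^2+(1-s)|\xi|^2)\big)\,ds.$$

These agree by the fundamental theorem of calculus. Differentiating in $(\tau,\xi)$ at the origin gives (6) for polynomials. Polynomial approximation of $\Psi$ and its first two derivatives, uniformly on $\mathcal D$, gives the general case. □

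From now on $k=\beta+1$. For $x=(x_1,w)\in\mathbb R\times\mathbb K=\mathbb R^k$, put

$$C(t,x)=\begin{pmatrix}t+x_1&\bar w\\ w&t-x_1\end{pmatrix}.$$

This parametrizes all self-adjoint $2\times2$ matrices over $\mathbb K$. The eigenvalues are $t\pm|x|$, so $C(t,x)\succeq0$ exactly when $t\ge|x|$. In the real case, "unitary" will mean orthogonal.

**Lemma 2.2** (Convex functions of $F_h$ are subsolutions)**.** *Let $d\ge2$ and $B_0\succ0$, and suppose that $F_h$ is monotone. Put*

$$\phi(t,x)=F_h\big(B_0+(C(t,x)\oplus0)\big).$$

*Then $\phi$ is smooth near $\{t\ge|x|\}$, and $\Box(\Phi\circ\phi)\ge0$ there for every convex $\Phi\in C^2(\mathbb R)$.*

*Proof.* For $A\succ0$, the density of $A^{1/2}g$ is

$$\varrho_A(y)=(2\pi)^{-\beta d}\int_{\mathbb K^d}e^{-i\operatorname{Re}\zeta^*y}\,e^{-\zeta^*A\zeta/(2\beta)}\,d\zeta.$$

It is smooth in $A$. Its derivatives in $A$ have Gaussian decay in $y$, locally uniformly in $A$. Thus $F_h(A)=\int h\varrho_A$ is smooth on the positive definite cone and may be differentiated under the integral.

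We have $\zeta^*(C(t,x)\oplus0)\zeta=\tau t+\xi\cdot x$, where

$$\tau=|\zeta_1|^2+|\zeta_2|^2,\qquad |\xi|^2=(|\zeta_1|^2-|\zeta_2|^2)^2+4|\zeta_1\zeta_2|^2=\tau^2.$$

Each exponential in the Fourier integral is therefore annihilated by $\Box$. Hence $\Box\phi=0$.

For every unit vector $e\in\mathbb R^k$, the direction $C(1,e)$ is positive semidefinite. By monotonicity, $\partial_t\phi+e\cdot\nabla_x\phi$ has the same weak sign for all $e$. This gives $|\partial_t\phi|\ge|\nabla_x\phi|$, and so

$$\Box(\Phi\circ\phi)=\Phi'(\phi)\,\Box\phi+\Phi''(\phi)\big((\partial_t\phi)^2-|\nabla_x\phi|^2\big)\ge0.\qquad\square$$

**Lemma 2.3** (Averaging two eigenvalues)**.** *Keep the hypotheses of Lemma 2.2, and let $b_1,b_2\ge0$. Let $V$ be a Haar unitary on $\mathbb K^2$, and put*

$$m=\lambda b_1+(1-\lambda)b_2,\qquad \lambda=\frac{|g_1|^2}{|g_1|^2+|g_2|^2}.$$

*Then*

$$\mathbb E\,\Phi\Big(F_h\big(B_0+(V\operatorname{diag}(b_1,b_2)V^*\oplus0)\big)\Big)\le\mathbb E\,\Phi\Big(F_h\big(B_0+(mI_2\oplus0)\big)\Big). \tag{7}$$

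*Moreover $b_1^2+b_2^2-2\mathbb Em^2\ge(b_1-b_2)^2/4$.*

*Proof.* Put $t_0=(b_1+b_2)/2$ and $r=|b_1-b_2|/2$. Unitary conjugation fixes $t$ and acts orthogonally on $x$, transitively on each sphere. Therefore $V\operatorname{diag}(b_1,b_2)V^*$ has the law of $C(t_0,r\omega)$. Its upper left entry shows that $t_0+r\omega_1$ has the law of $m$.

Since $t_0\ge r$, the double cone of Lemma 2.1 lies in $\{t\ge|x|\}$. Applying that lemma to $\Psi=\Phi\circ\phi$ gives (7). Finally $\mathbb Em^2=t_0^2+r^2/k$, so

$$b_1^2+b_2^2-2\mathbb Em^2=2r^2(1-1/k)\ge r^2.\qquad\square$$

**Proposition 2.4** (Comparison on a unitary orbit)**.** *Let $F_h$ be monotone and let $B\succeq0$. If $U$ is a Haar unitary on $\mathbb K^d$ and $u$ is a uniform unit vector, then*

$$F_h(UBU^*)\preceq_{\rm cx}F_h\big((u^*Bu)I\big). \tag{8}$$

*Proof.* We may assume that $d\ge2$ and that $B$ is diagonal and nonzero. Fix $\epsilon>0$ and a convex Lipschitz $\Phi\in C^2(\mathbb R)$. Define the continuous function

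$$J(b)=\mathbb E\,\Phi\big(F_h(\epsilon I+U\operatorname{diag}(b)U^*)\big),\qquad b\in[0,\infty)^d.$$

The matrices $U$ and $U(V\oplus I)$ have the same law. Condition on $U$, and apply Lemma 2.3 to $h\circ U$ with $B_0=\epsilon I+\operatorname{diag}(0,0,b_3,\dots,b_d)$. This gives

$$J(b)\le\mathbb E\,J(m,m,b_3,\dots,b_d). \tag{9}$$

The same inequality holds for every other pair of coordinates.

*The iteration.* Let $b^{(0)}$ be the diagonal of $B$. Obtain $b^{(j+1)}$ from $b^{(j)}$ by replacing one largest and one smallest coordinate by their random average $m$. Use a fresh independent $\lambda$ at each step, and break ties by a fixed rule. By (9), $J(b^{(0)})\le\mathbb EJ(b^{(j)})$ for all $j$.

Let $\delta_j$ be the difference between the largest and smallest coordinates of $b^{(j)}$. The last assertion of Lemma 2.3 gives

$$\mathbb E|b^{(j)}|^2-\mathbb E|b^{(j+1)}|^2\ge\tfrac14\mathbb E\delta_j^2.$$

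Thus $\sum_j\mathbb E\delta_j^2<\infty$, and $\delta_j\to0$ almost surely. The largest coordinate never increases and the smallest never decreases. All coordinates therefore converge to a common bounded limit $m_\infty$. By bounded convergence,

$$J(b^{(0)})\le\mathbb E\,\Phi\big(F_h(\epsilon I+m_\infty I)\big). \tag{10}$$

*The law of the limit.* Let $g$ be independent of the iteration. The ratio $|g_1|^2/(|g_1|^2+|g_2|^2)$ is independent of its denominator. Hence $b_1|g_1|^2+b_2|g_2|^2$ has the law of $m(|g_1|^2+|g_2|^2)$ with an independent $m$. Each step consequently preserves the law of $\sum_ib_i^{(j)}|g_i|^2$.

In the limit, $m_\infty|g|^2$ has the law of $g^*Bg$, which is the law of $(u^*Bu)|g|^2$ with $u$ independent of $g$. Dividing moments by those of $|g|^2$ shows that the bounded variables $m_\infty$ and $u^*Bu$ have the same moments. They therefore have the same law.

*Removing $\epsilon$.* Put $h_\epsilon(y)=\mathbb Eh(y+\sqrt\epsilon\,g)$, so that $F_h(\epsilon I+Q)=F_{h_\epsilon}(Q)$. For $\epsilon\le1$ these functions obey a common polynomial bound, and $h_\epsilon\to h$ at every Lebesgue point of $h$.

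Let $Q$ be either $UBU^*$ or $(u^*Bu)I$. In both cases $Q^{1/2}g$ is unitarily invariant, and its squared length has the law of $g^*Bg$. Since $B\ne0$, this vector has a density. It also has all moments. Therefore

$$\mathbb E|F_{h_\epsilon}(Q)-F_h(Q)|\le\mathbb E\,|h_\epsilon-h|(Q^{1/2}g)\longrightarrow0.$$

Letting $\epsilon\downarrow0$ in (10) proves (8). □

*Proof of Theorem 1.1.* For any matrix $T$ we have $F_{h\circ T}(Q)=F_h(TQT^*)$, so composition with $T$ preserves monotonicity. Taking $T=A^{1/2}$ reduces the theorem to $A=I$.

In that case $W$ has the law of $UWU^*$, with $U$ independent of $W$. Conditioning on $W$ and applying (8) gives $F_h(W)\preceq_{\rm cx}F_h((u^*Wu)I)$. For every unit vector $u$, the variable $u^*Wu$ has the law of $G$. Both sides are integrable because $F_h$ has polynomial growth. This proves (3).

If $A$ has rank one, then $W$ has the law of $GA$. If $h$ depends only on $v^*x$, then $F_h(W)$ depends only on $v^*Wv$, which has the law of $G\,v^*Av$. □

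## 3 Exact minimaxity

### 3.1 Upper bound

For homogeneous $h$ we have $F_h(GA)=G^{p/2}F_h(A)$. Theorem 1.1 becomes

$$\frac{F_h(W)}{F_h(A)}\preceq_{\rm cx}G^{p/2},\qquad A\in\mathcal A_h. \tag{11}$$

Put $\ell(\infty)=\infty$. By Fatou's lemma, $c\mapsto\mathbb E\ell(cG^{p/2})$ is lower semicontinuous on $[0,\infty]$, so the minimum in (4) is attained at a finite $c_*$. Applying (11) to the convex function $y\mapsto\ell(c_*y)$ gives

$$R_A\big(c_*F_h(W)\big)\le r_N(\ell)\qquad\text{for every }A\in\mathcal A_h.$$

For squared loss, minimizing the quadratic in $c$ gives $1-(\mathbb EG^{p/2})^2/\mathbb EG^p$. This equals (5), since $\mathbb EG^s=(2/\beta)^s\Gamma(\nu+s)/\Gamma(\nu)$.

Suppose instead that $Y_0,\dots,Y_N$ have an unknown mean $\mu$. An orthogonal change of the sample index turns them into $\bar Y$ and $N$ independent centered observations $X_1,\dots,X_N$, independent of $\bar Y$. The upper bound applies to these, with $W=\sum_{s=0}^N(Y_s-\bar Y)(Y_s-\bar Y)^*$.

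### 3.2 A scalar lower bound

**Lemma 3.1.** *Let $h$ be homogeneous of degree $p$; monotonicity is not required. Every decision satisfies $\sup_{A\succ0}R_A(D)\ge r_N(\ell)$. The same holds for $N+1$ observations when the supremum also runs over an unknown mean.*

*Proof.* For integers $j\ge1$, define

$$\ell_j(y)=\min\Big\{j,\ \min_{|s|\le1/j}\ell(e^sy)\Big\},\qquad \rho_j=\inf_{c\ge0}\mathbb E\big[\ell_j(cG^{p/2});\ |\log G|\le j\big].$$

If $c_j\to c\in[0,\infty]$, lower semicontinuity gives $\liminf_j\ell_j(c_jy)\ge\ell(cy)$ for every $y>0$. Choose near minimizers $c_j$, pass to convergent subsequences, and apply Fatou's lemma. This shows that $\liminf_j\rho_j\ge r_N(\ell)$. It is enough to bound the worst risk below by each $\rho_j$.

Choose a unit vector $e$ with $h(e)>0$, and set

$$c_0=F_h(ee^*)>0,\qquad A_\theta=\theta ee^*+(I-ee^*).$$

Since $h$ is continuous, $F_h$ is continuous on the closed cone. Homogeneity then gives $F_h(A_\theta)/(c_0\theta^{p/2})\to1$ as $\theta\to\infty$. For all large $L$ and all $\theta\ge e^L$,

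$$\ell\big(D/F_h(A_\theta)\big)\ge\ell_j\big(D/(c_0\theta^{p/2})\big).$$

Under $A_\theta$, the statistic $S=\sum_s|e^*X_s|^2$ has the law of $\theta G$. Let $\Xi$ consist of the direction of the vector $(e^*X_s)_s$, the components of the data orthogonal to $e$, and the randomization. Then $\Xi$ is independent of $S$, its law does not depend on $\theta$, and $D=D(S,\Xi)$.

Give $\log\theta$ the uniform prior on $[L,2L]$, and let $\pi$ be the density of $z=\log G$. Change variables to $(y,z)$, where $y=\log\theta+z$, and keep only the region $L+j\le y\le2L-j$, $|z|\le j$. The integrated risk is at least

$$\frac1L\,\mathbb E_\Xi\int_{L+j}^{2L-j}\int_{-j}^{j}\ell_j\!\left(\frac{D(e^y,\Xi)}{c_0e^{py/2}}\,e^{pz/2}\right)\pi(z)\,dz\,dy\ \ge\ \Big(1-\frac{2j}L\Big)\rho_j.$$

Letting $L\to\infty$ proves the first assertion.

For an unknown mean, also give $\mu$ an independent centered Gaussian prior with covariance $\sigma I$. Given $\theta$, the vector $\bar Y$ is independent of the centered observations and has covariance $\sigma I+A_\theta/(N+1)$. As $\sigma\to\infty$, its total variation distance from the Gaussian law with covariance $\sigma I$ tends to zero, uniformly for $\log\theta\in[L,2L]$. Since $\ell_j$ is bounded, we may include $\bar Y$ in $\Xi$ at a cost that tends to zero. The same bound follows. □

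Every positive definite matrix belongs to $\mathcal A_h$. Section 3.1 and Lemma 3.1 together prove Theorem 1.2.

### 3.3 Necessity of convexity

*Proof of Theorem 1.3.* Sufficiency follows from Theorem 1.2. Let $R_N^*$ be the minimax relative squared risk. By Lemma 3.1 it is always at least (5). Suppose that equality holds for infinitely many $N$. Expanding the Gamma quotient in (5) gives

$$\liminf_{N\to\infty}NR_N^*\le\frac2\beta\Big(\frac p2\Big)^2. \tag{12}$$

We show that $h$ is convex or plurisubharmonic, respectively.

*Two-dimensional subexperiments.* Let $T:\mathbb K^2\to\mathbb K^d$ be linear, with $h\circ T\not\equiv0$. Let $M$ be the self-adjoint gradient of $\log F_{h\circ T}$ at $I_2$. Homogeneity gives $\operatorname{tr}M=p/2$.

Consider observations in $\mathbb K^2$ with covariance $I_2+\vartheta M$, and the target $\psi(\vartheta)=F_{h\circ T}(I_2+\vartheta M)$. Applying $T$ to the observations turns any decision for the original problem into a decision for this one. The Fisher information $\mathcal I(\vartheta)$ of one observation is continuous near zero, and

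$$\mathcal I(0)=\frac\beta2\operatorname{tr}M^2,\qquad \frac{\psi'(0)}{\psi(0)}=\operatorname{tr}M^2.$$

Take a smooth prior $\pi$ on $[-\delta,\delta]$ that vanishes at the endpoints and has finite information $\mathcal I_\pi$. The van Trees inequality [14] bounds the integrated squared error of any estimator of $\psi$ below by $(\int\psi'\,d\pi)^2/(N\int\mathcal I\,d\pi+\mathcal I_\pi)$. Dividing by $\max_{|\vartheta|\le\delta}\psi^2$ gives a lower bound for $R_N^*$. Letting $N\to\infty$ and then $\delta\to0$ yields

$$\liminf_{N\to\infty}NR_N^*\ge\frac2\beta\operatorname{tr}M^2.$$

With (12), this gives $\operatorname{tr}M^2\le(\operatorname{tr}M)^2$. For a $2\times2$ matrix of positive trace, that means $M\succeq0$.

Now take $T$ with columns $x$ and $\sqrt s\,w$. The inequality $M_{22}\ge0$ shows that $s\mapsto F_h(xx^*+sww^*)$ is nondecreasing on $(0,\infty)$. This is also true, trivially, if $h\circ T\equiv0$. By continuity at $s=0$,

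$$\mathbb E\,h(g_1x+tg_2w)\ge h(x)\,\mathbb E|g_1|^p\qquad(x,w\in\mathbb K^d,\ t>0). \tag{13}$$

*From (13) to subharmonicity on lines.* Weight the law of $(g_1,g_2)$ by $|g_1|^p/\mathbb E|g_1|^p$, and let $Y=g_2/g_1$ under this law. The density of $Y$ on $\mathbb K$ is proportional to $(1+|y|^2)^{-\beta-p/2}$. Fix $x,w$ and put $\varphi(z)=h(x+zw)$ for $z\in\mathbb K$. By homogeneity, (13) gives

$$\mathbb E\,\varphi(z+tY)\ge\varphi(z)\qquad(z\in\mathbb K,\ t>0). \tag{14}$$

Convolution with a smooth compactly supported probability density preserves (14) and the bound $|\varphi(z)|\le C(1+|z|)^p$. We may therefore assume that $\varphi$ is smooth.

Suppose that $\Delta\varphi(z)<0$ at some point. There are $c,\rho>0$ such that, for $r\le\rho$, the mean of $\varphi(z+y)-\varphi(z)$ over $|y|=r$ is at most $-cr^2$. For $|y|>\rho$, this difference is at most $C'|y|^p$. The law of $Y$ is rotation invariant, and $\mathbb E[|Y|^p;|Y|>\rho/t]=O(t^\beta)$. Hence

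$$\frac{\mathbb E\varphi(z+tY)-\varphi(z)}{t^2}\le-c\,\mathbb E\big[|Y|^2;\ |Y|\le\rho/t\big]+O(t^{p+\beta-2}).$$

If $p+\beta>2$, the error term tends to zero as $t\downarrow0$, while the expectation increases to a positive limit. The only remaining case is $\beta=p=1$. There the error term is bounded and $\mathbb E|Y|^2=\infty$. In both cases the right side is negative for small $t$, contradicting (14).

Thus $\Delta\varphi\ge0$. Removing the convolution shows that $h$ is convex on every real line, or subharmonic on every complex line, respectively. □

## 4 Gaussian suprema and confidence guarantees

### 4.1 Suprema, studentized norms and quantiles

In this subsection $\mathbb K=\mathbb R$, so $\sqrt G$ has the law $\chi_N$.

**Corollary 4.1** (Expected suprema)**.** *Let $(X_t)$ be a centered Gaussian process on a countable index set, with $0<w=\mathbb E\sup_tX_t<\infty$. From $N$ independent paths, form*

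$$\widehat w=\mathbb E_Z\sup_t\frac1{\sqrt N}\sum_{s=1}^NZ_sX_{s,t}.$$

*Then $\widehat w/w\preceq_{\rm cx}\chi_N/\sqrt N$. Over all such processes on a given index set, the minimax relative squared risk is*

$$1-\frac{(\mathbb E\chi_N)^2}{N},$$

*and it is attained by $(\mathbb E\chi_N/\sqrt N)\,\widehat w$. The same statements hold for $\mathbb E\sup_t|X_t|$.*

*Proof.* On a finite index set, apply Theorem 1.2 and (11) with $p=1$. Use $h(x)=\frac12(\max_tx_t-\min_tx_t)$, which has the same Gaussian expectation as $\max_tx_t$, or use $h(x)=\max_t|x_t|$.

Along an increasing sequence of finite index sets, the targets and estimates increase to their limits. The estimates converge in $L^1$, because their means are the targets multiplied by $\mathbb E\chi_N/\sqrt N$. The convex order therefore passes to the limit. The lower bound follows by restricting to processes that vanish outside two fixed indices, or one index in the case of $\sup_t|X_t|$. □

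The risk is $1-2/\pi$ for one path and is asymptotic to $1/(2N)$. It does not depend on the size or geometry of the index set.

**Corollary 4.2** (Student's statistic for an arbitrary norm)**.** *Let $Y_0,\dots,Y_N$ be independent Gaussian observations with mean $\mu$ and covariance $A\ne0$. Let $h=\|\cdot\|$ be any norm, let $W$ be the centered sum of squares from Section 3.1, and put*

$$\widehat\sigma=\sqrt{\pi/2}\;F_h(W/N),\qquad \mathsf T=\frac{\sqrt{N+1}\,\|\bar Y-\mu\|}{\widehat\sigma}.$$

*Let $t_N$ have Student's distribution with $N$ degrees of freedom. For every nonnegative nondecreasing convex $\Phi$,*

$$\mathbb E\Phi(\mathsf T)\le\mathbb E\Phi(|t_N|),$$

*with equality in dimension one. If $N\ge2$, $0<\delta<1$ and $\mathbb P(|t_N|>q)=\delta$, then $\mathbb P(\mathsf T>c_\delta)\le\delta$ for $c_\delta=\mathbb E\big[\,|t_N|\ \big|\ |t_N|>q\big]$.*

*Proof.* The vector $X=\sqrt{N+1}(\bar Y-\mu)$ is centered with covariance $A$ and is independent of $W$. Since $F_h(XX^{\mathsf T})=\sqrt{2/\pi}\,\|X\|$, we have $\mathsf T=F_h(XX^{\mathsf T})/F_h(W/N)$.

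After division by $F_h(A)$, (11) dominates the numerator by $|Z|$ and the denominator by $\sqrt{G/N}$. The function $\Phi(x/y)$ is convex in each positive variable separately, so the two comparisons may be applied in turn. For the last assertion, take $\Phi(x)=(x-q)_+$ and use Markov's inequality together with $\mathbb E(|t_N|-q)_+=\delta(c_\delta-q)$. □

This gives a confidence ball for $\mu$ that needs no bound on the variances. The next corollary uses Theorem 1.1 for a function that is not homogeneous. We write

$$\Lambda(y)=y-1-\log y.$$

**Corollary 4.3** (Bootstrap quantiles)**.** *Fix $0<\alpha<1$, a norm, and $A\ne0$. Let $q$ be the $\alpha$-quantile of $\|A^{1/2}g\|$, and let $\widehat q$ be the same quantile with $W/N$ in place of $A$. For $0<\varepsilon<1$,*

$$\mathbb P\big(|\widehat q/q-1|>\varepsilon\big)\le C_\alpha\,\varepsilon^{-1}e^{-N\varepsilon^2/18},$$

*where $C_\alpha$ depends only on $\alpha$.*

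*Proof.* Put $H(t)=\mathbb P(\|A^{1/2}g\|\le tq)$, so that $H(1)=\alpha$. Choose $z$ with $\mathbb P(|Z|\le z)=\alpha$. The S-inequality [6] states that $H(t)\ge\mathbb P(|Z|\le tz)$ for $t\ge1$, with the reverse inequality for $t\le1$. Hence there is $c_\alpha>0$ such that, with $a_\pm=\alpha\pm c_\alpha\varepsilon$,

$$H(1+\varepsilon/2)\ge a_+,\qquad H(1-\varepsilon/2)\le a_-.$$

Let $\widehat H_\pm$ be the bootstrap probability of the ball of radius $(1\pm\varepsilon)q$. Theorem 1.1 gives $\widehat H_\pm\preceq_{\rm cx}H\big((1\pm\varepsilon)\sqrt{N/G}\big)$. If $\widehat q>(1+\varepsilon)q$, then $\widehat H_+<\alpha$. If $\widehat q<(1-\varepsilon)q$, then $\widehat H_-\ge\alpha$. Therefore

$$c_\alpha\varepsilon\,\mathbb P\big(\widehat q>(1+\varepsilon)q\big)\le\mathbb E(a_+-\widehat H_+)_+\le\mathbb P\big(\sqrt{G/N}>1+\varepsilon/3\big),$$

$$c_\alpha\varepsilon\,\mathbb P\big(\widehat q<(1-\varepsilon)q\big)\le\mathbb E(\widehat H_--a_-)_+\le\mathbb P\big(\sqrt{G/N}<1-\varepsilon/2\big).$$

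The Chernoff bound for either tail of $\sqrt{G/N}$ at $y$ is $e^{-N\Lambda(y^2)/2}$, and $\Lambda(y^2)\ge(y-1)^2$. Adding the two estimates proves the claim. □

### 4.2 Exact observation complexity

Return to a general $\mathbb K$. Let $\mathcal N_h(\varepsilon,\delta)$ be the smallest $N$ for which some decision has relative error at most $\varepsilon$ with probability at least $1-\delta$, for every $A\in\mathcal A_h$. For $0<\varepsilon<1$, put

$$\kappa=\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^{2/p},\qquad x_*=\frac{\log\kappa}{\kappa-1}.$$

Then $x_*<1<\kappa x_*$ and $\Lambda(x_*)=\Lambda(\kappa x_*)$.

**Theorem 4.4.** *Under the hypotheses of Theorem 1.2, for fixed $p$ and $\varepsilon$,*

$$\lim_{\delta\downarrow0}\frac{\mathcal N_h(\varepsilon,\delta)}{\log(1/\delta)}=\frac{2}{\beta\,\Lambda(x_*)},$$

*uniformly in $d$ and $h$. The limit is asymptotic to $p^2/(\beta\varepsilon^2)$ as $\varepsilon\downarrow0$.*

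*Proof.* Put $Q=F_h(W/N)/F_h(A)$. For $y>0$, let $s=2\nu(y-1)/p$. The power $v\mapsto v^s$ is convex on $(0,\infty)$ if $y<1$, or if $\nu(y-1)\ge p/2$. In either case, (11) and Markov's inequality give

$$\mathbb P\big(Q^s\ge y^{ps/2}\big)\le\frac{\Gamma(\nu y)}{\Gamma(\nu)\,(\nu y)^{\nu(y-1)}}\le y^{-1/2}e^{1/(12\nu y)}\,e^{-\nu\Lambda(y)}. \tag{15}$$

The last step uses Stirling's bounds $1\le\Gamma(z)/\big(\sqrt{2\pi/z}\,(z/e)^z\big)\le e^{1/(12z)}$.

The decision $(1-\varepsilon)x_*^{-p/2}F_h(W/N)$ succeeds exactly when $x_*^{p/2}\le Q\le(\kappa x_*)^{p/2}$. Apply (15) at $y=x_*$ and at $y=\kappa x_*$. For large $N$, the failure probability is at most $C_{p,\varepsilon}e^{-\nu\Lambda(x_*)}$. This proves the upper bound.

For the lower bound, take $\kappa'>\kappa$ and a unit vector $e$ with $h(e)>0$. The intervals of correct answers for the covariances $ee^*$ and $\kappa'ee^*$ are disjoint. A successful decision therefore gives a test between them whose two errors sum to at most $2\delta$.

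The likelihood ratio test minimizes this sum. It selects the larger covariance when $N^{-1}\sum_s|e^*X_s|^2$ exceeds $y'=\kappa'\log\kappa'/(\kappa'-1)$. By Cramér's theorem,

$$2\delta\ge\mathbb P(G/N>y')=e^{-\nu\Lambda(y')+o(N)}.$$

Let $\delta\downarrow0$ and then $\kappa'\downarrow\kappa$. Neither bound involves $d$ or $h$. Finally, $\Lambda(x_*)\sim2\varepsilon^2/p^2$ as $\varepsilon\downarrow0$. □

### 4.3 Random projections and coherent states

Proposition 2.4 also gives two geometric inequalities. First, let $K\subset\mathbb R^d$ be a compact convex set with more than one point. Write $w(K)=\mathbb E\max_{y\in K}\langle y,g\rangle$ for its Gaussian width. Let $P$ be the orthogonal projection onto a uniformly random subspace of any fixed dimension. Taking $h$ to be the support function of $K$ in (8) gives

$$\frac{w(PK)}{w(K)}\preceq_{\rm cx}|Pe_1|. \tag{16}$$

The two laws agree for a segment. Under a random projection, the relative width of a convex set thus fluctuates no more than the length of one vector. Paouris, Pivovarov and Valettas [15] obtained reverse Hölder inequalities for such widths, with unspecified constants and parameters that depend on the body.

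Second, let $f(z)=\langle v,z^{\otimes n}\rangle$, where $v$ is a unit symmetric tensor over $\mathbb C^d$. For $h=|f|^2$ we have $F_h(I)=n!$ and $F_h(uu^*)=n!|f(u)|^2$. Taking $B=e_1e_1^*$ in (8) gives

$$|f(u)|^2\preceq_{\rm cx}|u_1|^{2n}.$$

This is the Lieb–Solovej inequality for symmetric $SU(d)$ coherent states [8]. For $d=2$, it is a single application of Lemma 2.3.

## 5 Interpretation and limitations

The squared modulus of a holomorphic polynomial is plurisubharmonic. Theorem 1.3 identifies this as the reason for the exact formula in [1], and shows that its direct real analogue is false. The function $\prod_jx_j^2$ is not convex for $d\ge2$, so estimating the real product moment $\mathbb E\prod_jX_j^2$ has risk strictly above (5) for large $N$.

A possibly nonproper complex Gaussian is a real Gaussian on $\mathbb R^{2d}$. In that model, the real scalar formula holds for $|f|^2$ at every $N$ only if $|f|^2$ is convex. Its zero set is then a complex subspace, which forces $f$ to be a multiple of a power of a linear form. The exact risk in the nonconvex cases is not determined here.

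Theorem 1.1 concerns Gaussian data and a function $h$ fixed before sampling. It compares convex expectations, not individual tail probabilities. Corollary 4.2 accordingly uses a conditional tail mean in place of Student's quantile, and its ball is conservative when the norm is strongly concentrated. Corollary 4.3 controls the relative error of a radius, not the error of a coverage probability. The lower bounds use an unknown scale and do not apply when the diagonal of $A$ is known.

For expected norms, the minimax decision is easy to approximate. Given the data, $F_h(W)$ is the mean of $\|\sum_sZ_sX_s\|$. By (11) with one observation, a single multiplier draw has relative variance at most $\pi/2-1$. Thus $O(\varepsilon^{-2})$ norm evaluations give relative root-mean-square Monte Carlo error $\varepsilon$ in every dimension.
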